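# Vector Symbolic Architectures of Unbounded Binding Order: Capacity and Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector symbolic architectures (VSAs) encode structured data by binding, rotating, and adding a few random sign vectors. Their capacity is measured by the dimension $N$ needed to store any $s$ out of $M$ composite terms. Available guarantees omit one of the three operations, are quadratic in $s$, or deteriorate with the length of the terms. This work determines the capacity of the complete model up to a power of $\log s$. The starting point is that a VSA codebook is a Volterra regression matrix, so storage can be studied through restricted isometry properties (RIP). It is proved that $N=\mathcal O(s\log^9(2s)\log M)$ suffices for every dictionary whose rotations cover at most half of the coordinates. The constant depends neither on the alphabet nor on the number of vectors bound together, whereas any restricted isometry needs $\Omega(s\log(M/s))$ rows. At this dimension all bundles can be decoded by linear programming, and their similarities and classification margins are preserved. The customary correlation decoder, by contrast, can require $N>s^2$.

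## I. Introduction

Hyperdimensional computing represents symbols by long random vectors and builds representations of sets, sequences, and records by arithmetic on them [2], [3]. It has been applied to text, biosignals, and learning on low-power hardware. Three operations are used. *Binding* multiplies vectors entrywise, *rotation* shifts their coordinates cyclically, and *bundling* adds them. The standard text encoder, for instance, binds rotated letter vectors into $n$-grams and bundles the $n$-grams of a document [4].

How much can such a vector hold? If composite terms had independent encodings, compressed sampling would give the answer $N\asymp s\log(M/s)$. In a VSA, however, exponentially many terms may be generated from as few as two random vectors. Capacity is often predicted by treating crosstalk as Gaussian noise [5]. The rigorous theory of Thomas, Dasgupta, and Rosing [6] rests on incoherence, and its uniform guarantees are quadratic in $s$. Arora et al. [8] obtain nearly linear scaling for binding without rotation. Clarkson, Ubaru, and Yang [7] treat rotation and binding separately, with bounds quadratic in the sequence length and superexponential in the binding order. These results leave open whether binding and rotation together cost a polynomial factor in capacity.

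The present work shows that they do not. The approach comes from Kekatos and Giannakis [1], who viewed a nonlinear filter as a sparse combination of shifted monomials of one random input, and established RIP for the resulting matrix despite its dependent rows. Section II identifies the VSA codebook with such a matrix. The new difficulty is the order of the monomials, which is two in [1] and may here grow linearly with $N$.

Section III concerns decoding. Its example, in which correlation decoding needs quadratic dimension, is the first contribution. The second and main contribution, in Section IV, is an RIP bound that is nearly linear in $s$, linear in $\log M$, and free of the binding order. Section V specializes it to $n$-gram encoders, and Section VI concludes.

*Notation:* Vectors and matrices are boldface, and $\mathbf 1$ is the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. A vector is $s$-sparse if it has at most $s$ nonzero entries. Finally, $[N]:=\{1,\dots,N\}$, and $\log$ is the natural logarithm.

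## II. Problem Formulation: Model and Background

This section describes the encoding and writes it in matrix-vector form.

### A. Bind–Rotate–Bundle Model

Each symbol $\alpha$ of a finite alphabet $\Sigma$ has an atomic vector with entries $x_\alpha(t)\in\{\pm1\}$, where $t$ is taken modulo $N$. Rotation distributes over binding, and repeated factors cancel. Every expression formed by these two operations is therefore specified by a finite set $w\subset\Sigma\times\mathbb Z$, called a *term*, and has entries

$$\chi_w(t):=\prod_{(\alpha,\tau)\in w}x_\alpha(t+\tau).\tag{1}$$

For example, the $n$-gram $\alpha_0\cdots\alpha_{n-1}$ is the term $\{(\alpha_\tau,\tau):0\le\tau<n\}$.

A *dictionary* $\mathcal D$ is a set of $M\ge2$ distinct terms. It has *span* $L$ if all its terms lie in $\Sigma\times\{0,\dots,L-1\}$. Its *order* is $P:=\max_{w\in\mathcal D}|w|$.

### B. The Codebook as a Volterra Matrix

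Let $\mathbf X$ be the $N\times M$ matrix with entries $\chi_w(t)$, and put $\tilde{\mathbf X}:=\mathbf X/\sqrt N$. A normalized bundle of at most $s$ weighted terms is

$$\mathbf y=\tilde{\mathbf X}\mathbf h\tag{2}$$

with $\mathbf h$ being $s$-sparse. If $t$ is read as time, (1)–(2) describe a sparse Volterra filter with $|\Sigma|$ periodic inputs, memory $L$, and order $P$. The stored data play the role of the filter coefficients. Reading a bundle is thus an identification problem of the kind formulated in [1].

## III. Decoding of Sparse Bundles

### A. Correlation Decoder

The usual decoder declares $w$ a member of a stored set when the $w$-th entry of $\tilde{\mathbf X}^T\mathbf y$ is at least $1/2$. With independent columns, this succeeds on any given set once $N$ is of order $s\log M$. Under binding and rotation, however, the crosstalk can add coherently.

**Lemma 1.** *Let the atomic entries be independent uniform signs. There are a set of $s$ terms and a term outside it that the correlation decoder accepts with probability at least $3/32$ whenever $N\le s^2$.*

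*Proof.* Let $w_0$ be the $s$-gram $\alpha\cdots\alpha$. Store the $s$ strings obtained from it by replacing one letter with $\beta$. Each has inner product $Z:=\sum_t x_\alpha(t)x_\beta(t)$ with $\chi_{w_0}$, so the decoder's statistic is $sZ/N$. For $N\le s^2$, it is at least $1/2$ when $Z\ge\sqrt N/2$. Since $Z$ is symmetric with $\mathbb EZ^2=N$ and $\mathbb EZ^4\le3N^2$, the Paley–Zygmund inequality gives this event probability at least $3/32$. ∎

### B. Sparsity-Aware Decoder

Suppose $\mathbf y$ is within distance $\epsilon$ of $\tilde{\mathbf X}\mathbf h$. An alternative decoder is

$$\hat{\mathbf h}\in\arg\min_{\mathbf h'}\{\|\mathbf h'\|_1:\ \|\mathbf y-\tilde{\mathbf X}\mathbf h'\|\le\epsilon\},\tag{3}$$

which is a linear program for $\epsilon=0$. Decoders of this type have been tested on VSAs in [17]. As with a correlation search over the dictionary, the cost is polynomial in $M$ and $N$. The next section determines when (3) succeeds.

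## IV. Capacity of the Complete Model

**Definition 1 (RIP).** The restricted isometry constant $\delta_s$ of $\tilde{\mathbf X}$ is the least number such that

$$\big|\|\tilde{\mathbf X}\mathbf h\|^2-\|\mathbf h\|^2\big|\le\delta_s\|\mathbf h\|^2$$

for all $s$-sparse $\mathbf h$.

This one constant controls the main tasks asked of a VSA.

**Lemma 2.** *If $\delta_{2s}\le\delta\le0.4$, the following hold simultaneously for all $s$-sparse vectors.*

1. *(Similarity) $|\langle\tilde{\mathbf X}\mathbf h,\tilde{\mathbf X}\mathbf h'\rangle-\langle\mathbf h,\mathbf h'\rangle|\le\delta\|\mathbf h\|\|\mathbf h'\|$.*
2. *(Decoding) The solution of (3) obeys $\|\hat{\mathbf h}-\mathbf h\|\le c\epsilon$ for a universal $c$.*
3. *(Classification) Suppose finitely many labeled vectors with $\|\mathbf h_i\|\le1$ are separated through the origin with margin $\gamma>\sqrt\delta$. Then their encodings are so separated with margin $\sqrt{\gamma^2-\delta}$.*
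4. *(Short lists) Every unit vector has absolute inner product at least $\sqrt{2/s}$ with fewer than $s$ columns of $\tilde{\mathbf X}$.*

*Proof.* The Gram matrix of any $2s$ columns is within $\delta$ of the identity in operator norm, which gives parts 1 and 4. Part 2 is the theorem of Candès [9], which requires $\delta_{2s}<\sqrt2-1$. For part 3, the best margin equals the distance from the origin to the convex hull of the label-signed examples. By part 1, encoding changes the squared norm of any point of this hull by at most $\delta$. ∎

Several RIP bounds are available for constant $\delta$. Without rotation the rows of $\mathbf X$ are independent, and order $s\log^2(2s)\log M$ rows suffice [10]–[12]. Without binding, and for one symbol, $\mathbf X$ is a partial circulant matrix, for which nearly linear scaling is also known [13].

With both operations there are two direct routes. One is the entrywise analysis of the Gram matrix in [1], which leads at best to $s^2\log M$. The other splits the rows into $\mathcal O(L)$ internally independent classes, which leads to $Ls\log^2(2s)\log M$.

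### A. RIP for Arbitrary Binding Order

The following assumptions are made:

**(as1)** the entries $x_\alpha(t)$ are independent uniform signs; and

**(as2)** the dictionary is fixed in advance and has span $L\le N/2$.

Some condition like (as2) is necessary. At $L=N$, the strings $\alpha\cdots\alpha$ and $\beta\cdots\beta$ both have constant encodings, which are therefore parallel.

The main result follows; its proof is in the Appendix.

**Theorem 1 (RIP of VSA codebooks).** *There is a universal constant $C$ with the following property. Under (as1)–(as2), for any $1\le s\le M$ and $\delta\in(0,1)$, whenever*

$$N\ge\frac{C}{\delta^2}\,s\log^9(2s)\log M,$$

*the matrix $\tilde{\mathbf X}$ satisfies $\delta_s\le\delta$ with probability at least*

$$1-\exp\left(-\frac{\delta^2N}{Cs\log^9(2s)}\right).$$

Neither $P$ nor $|\Sigma|$ appears, and $L$ enters only through (as2). In the example of Lemma 1, the decoder (3) thus succeeds with $N=\mathcal O(s\log^{10}(2s))$.

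**Remark 1.** The proof replaces the single Gram entries of [1] by sums over blocks of entries. The blocks are chosen so that each sum is a martingale in the atomic signs. As in [13], the martingale coefficients are expressed through signed shift matrices, and as in [10], [11], they are approximated by sampling a few terms.

The obstacle is that the product of two sampling errors is too large, and it must be removed without looking at future signs. A cascade of causal filters does this. Each is a variant of the least-mean-squares filter, and its contraction property is akin to that in [15].

### B. Optimality

Every $N\times M$ matrix with $\delta_{2s}\le0.4$ and $2s\le M$ has $N\ge c\,s\log(eM/s)$ for a universal $c>0$ [14, Ch. 10]. For constant $\delta$, Theorem 1 is therefore optimal up to a power of $\log(2s)$ for every dictionary satisfying (as2). The exponent of its failure probability is optimal in the same sense for some dictionaries, even if only one bundle is to be stored.

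**Lemma 3.** *Let $s=2^n$ with $1\le n\le N$. Under (as1), the bundle of all $n$-grams over two letters is the zero vector with probability at least $e^{-2N/s}$.*

*Proof.* Its $t$-th entry is proportional to $\prod_{\tau<n}(x_\alpha(t+\tau)+x_\beta(t+\tau))$, which vanishes with probability $1-1/s$. These $N$ events are increasing in the independent indicators of $\{x_\alpha(t)\ne x_\beta(t)\}$. Increasing events are positively correlated [18], so all occur with probability at least $(1-1/s)^N\ge e^{-2N/s}$. ∎

**Remark 2.** The bounds in [7] concern one fixed bundle. At constant accuracy and confidence, they are $\mathcal O(L^2\log L)$ for rotation alone and $e^{\mathcal O(P\log P)}\log^{P+1}(Ps)$ for binding alone. For small $L$ or $P$ they are smaller than the bound of Theorem 1, which gives a uniform guarantee. Taking $\mathcal D$ to be the support of the bundle yields $\mathcal O(s\log^{10}(2s))$ for both operations and every order, subject to (as2). Lemma 3 shows that linear growth in $s$ is unavoidable once $P\ge\log_2s$.

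## V. Application to $n$-Gram Encoders

Let $\mathcal D$ consist of all $n$-grams over at least two letters. Then $\log M=n\log|\Sigma|$ and $L=P=n$, so (as2) follows from the lower bound on $N$.

**Corollary 1.** *Let $2s\le|\Sigma|^n$ and $\delta\le0.4$. For some*

$$N=\mathcal O\big(\delta^{-2}\,s\,n\log|\Sigma|\,\log^9(2s)\big),$$

*with probability at least $1-|\Sigma|^{-n}$, the conclusions of Lemma 2 hold for all documents with at most $s$ distinct $n$-grams.*

For a fixed alphabet and accuracy, the two direct routes of Section IV give $\min(s^2n,\,sn^2)$ up to logarithms. Corollary 1 gives $sn$, which is the order of the number of letters stored.

Over two letters, the columns of $\mathbf X$ form a coset of a binary linear code whose generator matrix is partial circulant. Apply part 4 of Lemma 2 with $s=\lceil2/\eta^2\rceil$. With high probability, this code is list decodable to relative radius $(1-\eta)/2$, with lists of size $\mathcal O(\eta^{-2})$, at rate $\Omega(\eta^2/\log^9(2/\eta))$. This link between RIP and list decoding was used for fully random linear codes in [16].

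## VI. Conclusions

Viewing a VSA codebook as a Volterra matrix shows that binding and rotation, combined to any order, retain the capacity of independent codewords up to a power of $\log s$. This capacity is attained by $\ell_1$ decoding, but not in general by correlation decoding. The exponent nine has not been optimized, and the exact power remains open. So do decoding in time polynomial in $s$ and $\log M$, and architectures with several noncommuting permutations.

## Appendix

Throughout, $\ell:=\lceil\log_2s\rceil+2$ and $d:=2\ell+1$.

Until the last step, an *unwrapped* model is used. The signs $x_\alpha(t)$ are independent for all $t\in\mathbb Z$, the rows of $\mathbf X$ are indexed by $[N]$, and the span is unrestricted. Write $\delta_s(\mathcal D)$ for the RIP constant of $\tilde{\mathbf X}$. The Geršgorin disc theorem gives $\delta_s(\mathcal D)\le s-1$.

Let $w+v$ denote symmetric difference, and let $z^\tau w$ be $w$ shifted by $\tau$. Thus

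$$\chi_{w+v}=\chi_w\chi_v,\qquad\chi_{z^\tau w}(t)=\chi_w(t+\tau).$$

Order the *positions* $(\alpha,t)$ first by $t$ and then by a fixed order on $\Sigma$. Let $\operatorname{lead}(w)$ be the largest position in $w$, with $\operatorname{lead}(\emptyset)=-\infty$.

Let $\mathcal P$ be the finite set of positions whose signs enter $\mathbf X$, and collect these signs in $\mathbf x$. A random vector in $\mathbb R^{\mathcal P}$ is *predictable* if its entry at each position depends only on signs at strictly smaller positions.

Three general tools are given first.

**Lemma 4 (Azuma's inequality).** *For predictable $\mathbf g$ and constants $b,u>0$,*

$$\Pr\big(|\mathbf x^T\mathbf g|>b\sqrt{2u},\ \|\mathbf g\|\le b\big)\le2e^{-u}.$$

*Proof.* Successive conditioning gives $\mathbb E\exp(\lambda\mathbf x^T\mathbf g-\lambda^2\|\mathbf g\|^2/2)\le1$. Apply Markov's inequality with $\lambda=\pm\sqrt{2u}/b$. ∎

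**Lemma 5 (Products of sampling errors).** *Draw $k$ independent uniform indices from $[r]$. Let $\hat c_j$ be $r/k$ times the multiplicity of $j$, and put $\mathbf e:=\hat{\mathbf c}-\mathbf 1$. For fixed matrices with $\|\mathbf T_{j_1\dots j_p}\|_F\le b$,*

$$\Big(\mathbb E\Big\|\sum_{j_1,\dots,j_p}e_{j_1}\cdots e_{j_p}\mathbf T_{j_1\dots j_p}\Big\|_F^2\Big)^{1/2}\le\Big(\frac{2pr}{\sqrt k}\Big)^pb.$$

*Proof.* Write $\mathbf e=(r/k)\sum_{i\le k}\boldsymbol\zeta_i$, where the $\boldsymbol\zeta_i$ are independent and centered, with $\|\boldsymbol\zeta_i\|_1\le2$. Expand the squared norm over $2p$-tuples of sample indices. Each summand has magnitude at most $(r/k)^{2p}4^pb^2$, and it has zero mean if some index occurs exactly once. The remaining tuples take at most $p$ distinct values, so there are at most $k^pp^{2p}$ of them. ∎

Call a pair $(\mathcal A,\mathcal B)$ of nonempty sets of terms *separated* if, for some $v_0\in\mathcal B$,

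$$\operatorname{lead}(w+v_0)>\operatorname{lead}(v+v_0)\quad\text{for all }w\in\mathcal A,\ v\in\mathcal B.\tag{4}$$

If (4) holds for one $v_0\in\mathcal B$, it holds for every such $v_0$. Hence separation passes to nonempty subsets.

**Lemma 6 (Reduction to separated pairs).** *Suppose that*

$$|\langle\mathbf{Xa},\mathbf{Xb}\rangle|\le\Theta\sqrt{rr'(r+r')}\tag{5}$$

*whenever $\mathbf a,\mathbf b\in\{0,\pm1\}^{\mathcal D}$ have separated supports of sizes $r,r'\le s$. Then $\delta_s(\mathcal D)\le11\Theta\sqrt{\ell s}/N$.*

*Proof.* Let $\mathbf h$ have support $\mathcal S$ of size $n$, where $2\le n\le s$. Start with $\mathcal B=\mathcal S$. While $|\mathcal B|>2n/3$, find the largest position at which the terms in $\mathcal B$ disagree. Keep the larger of the two resulting classes, and move the other to $\mathcal A$. This produces a separated partition with both parts of size at most $2n/3$.

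Let $n_{\mathcal A}(u)$ count the entries of $\mathbf h_{\mathcal A}$ exceeding $u$ in magnitude, and let $h_j^*$ be their magnitudes in decreasing order. Then

$$\int_0^\infty n_{\mathcal A}(u)\,du\le\sqrt n\|\mathbf h_{\mathcal A}\|,\qquad\int_0^\infty\!\sqrt{n_{\mathcal A}(u)}\,du\le\sum_j\frac{h_j^*}{\sqrt j}\le\sqrt\ell\|\mathbf h_{\mathcal A}\|,$$

and likewise for $\mathcal B$. Write each vector as the integral of its signed level sets and apply (5). This gives

$$2|\langle\mathbf{Xh}_{\mathcal A},\mathbf{Xh}_{\mathcal B}\rangle|\le4\Theta\sqrt{\ell n}\,\|\mathbf h_{\mathcal A}\|\|\mathbf h_{\mathcal B}\|\le2\Theta\sqrt{\ell n}\,\|\mathbf h\|^2.$$

Since $11\sqrt{2/3}+2\le11$, induction on $n$ yields $|\|\mathbf{Xh}\|^2-N\|\mathbf h\|^2|\le11\Theta\sqrt{\ell n}\|\mathbf h\|^2$. For $n=1$ the left side is zero. ∎

### A. Signed Shifts and the Enlarged Dictionary

Fix $v_0\in\mathcal D$. For $v\in\mathcal D$, let $\mathbf y_v\in\mathbb R^N$ have entries $\chi_{v+v_0}(t)$. For $w\in\mathcal D\setminus\{v_0\}$, let $(\alpha_w,\tau_w):=\operatorname{lead}(w+v_0)$, and let $w^\circ$ be $w+v_0$ with this position removed. Define the isometry $\mathbf U_w:\mathbb R^N\to\mathbb R^{\mathcal P}$ by

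$$(\mathbf U_w\mathbf f)(\alpha_w,t+\tau_w):=\chi_{w^\circ}(t)f(t),\qquad t\in[N],$$

with all other entries zero. Then

$$\mathbf x^T\mathbf U_w\mathbf y_v=\sum_{t\in[N]}\chi_w(t)\chi_v(t),\tag{6}$$

and $\mathbf U_w\mathbf y_v$ is predictable whenever (4) holds.

A *segment* with term $u$ is a vector equal to $\chi_u$ on an integer interval $[t_1,t_2)$ of length at most $N$, and zero elsewhere. The interval may be empty. Its *breakpoints* are $t_1,t_2$. A segment in $\mathbb R^{\mathcal P}$ is understood to be supported on a single symbol.

The matrices $\mathbf U_w$ and $\mathbf U_w^T$ take segments to segments. They transform the terms by the respective injective rules

$$u\mapsto z^{-\tau_w}(u+w^\circ),\qquad u\mapsto z^{\tau_w}u+w^\circ.\tag{7}$$

In the second case the new interval is empty unless the input is supported on $\alpha_w$. Neither the terms nor the intervals depend on $\mathbf x$.

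List all segments obtained from some $\mathbf y_v$ by at most $d$ alternating applications of these matrices, over all choices of $v_0$. There are at most $M^{d+3}$. Let $\mathcal D^+$ consist of $\mathcal D$ and all $z^{t-1}u$, where $u$ is a listed term and $t$ is a listed breakpoint. This dictionary is deterministic, and

$$|\mathcal D^+|\le M+2M^{2d+6}\le M^{9\ell}.\tag{8}$$

For a constant $\Lambda\ge1$, let $\mathcal E_\Lambda$ be the event $1+\delta_s(\mathcal D^+)\le\Lambda$.

In the next two lemmas, $(\mathcal A,\mathcal B)$ is a separated pair in $\mathcal D$ of sizes $r,r'\le s$, and $v_0\in\mathcal B$. Put

$$\mathbf Y:=[\mathbf y_v]_{v\in\mathcal B},\qquad B^2:=2\ell^2\Lambda N(r+r'),\qquad\rho^2:=\Lambda Nrr'(r+r').$$

**Lemma 7.** *Let $\boldsymbol\Pi$ be an alternating product of at most $d-1$ matrices $\mathbf U_w,\mathbf U_w^T$ with $w\in\mathcal A$, acting on $\mathbb R^N$. The empty product is allowed. Let $\mathbf T_w$ be whichever of $\mathbf U_w,\mathbf U_w^T$ comes next in the alternation. On $\mathcal E_\Lambda$, for all $\mathbf c\in\mathbb R^{\mathcal A}$,*

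$$\Big\|\sum_{w\in\mathcal A}c_w\mathbf T_w\boldsymbol\Pi\mathbf Y\Big\|_F\le B\|\mathbf c\|.$$

*Proof.* Fix $v\in\mathcal B$ and consider the $r$ segments $\mathbf T_w\boldsymbol\Pi\mathbf y_v$. Write $w\sim_vw'$ if the two segments are nonempty, have the same term, and, when they lie in $\mathbb R^{\mathcal P}$, have the same symbol. We claim that

$$\Big\|\sum_wc_w\mathbf T_w\boldsymbol\Pi\mathbf y_v\Big\|^2\le2\ell^2\Lambda N\sum_{w\sim_vw'}|c_wc_{w'}|.\tag{9}$$

Different symbols have disjoint supports and can be treated separately. The breakpoints determine fewer than $2s$ consecutive intervals. A balanced binary tree over them has at most $\ell$ levels. The interval of each segment is a disjoint union of tree nodes, with at most two nodes per level.

A node that is used has length at most $N$ and starts at a listed breakpoint. After a shift, the combination of the segments using that node is a restriction of an $s$-sparse combination of columns for $\mathcal D^+$. On $\mathcal E_\Lambda$, its squared norm is at most $\Lambda N\sum|c_wc_{w'}|$, summed over pairs $w\sim_vw'$ that both use the node. Add over the disjoint nodes of each level, and use the triangle inequality across levels. This proves (9).

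Now suppose $w\ne w'$ and $w\sim_vw'$. In both cases of (7), $\alpha_w=\alpha_{w'}$. If also $\tau_w=\tau_{w'}$, then (7) forces $w=w'$. Hence the shifts differ.

Let $u$ be the term of $\boldsymbol\Pi\mathbf y_v$. Equality of the two terms in (7) prescribes the value of $z^{\mp\tau_w}u+z^{\mp\tau_{w'}}u$. This additive function of $u$ is injective, because no nonempty finite set is invariant under a nonzero shift. Also, $u$ is an injective function of $v$. Thus each pair $w\ne w'$ is related for at most one $v$.

Summing (9) over $v$ therefore gives at most

$$2\ell^2\Lambda N\big(r'\|\mathbf c\|^2+\|\mathbf c\|_1^2\big)\le B^2\|\mathbf c\|^2.\qquad∎$$

### B. Predictable Approximation

For signs $\mathbf a$ on $\mathcal A$ and $\mathbf b$ on $\mathcal B$, set

$$\mathbf f:=\mathbf{Yb},\qquad\mathbf g:=\sum_{w\in\mathcal A}a_w\mathbf U_w\mathbf f.$$

The vector $\mathbf g$ is predictable, and $\mathbf x^T\mathbf g=\langle\mathbf{Xa},\mathbf{Xb}\rangle$ by (6). On $\mathcal E_\Lambda$ one has $\|\mathbf f\|^2=\|\mathbf{Xb}\|^2\le\Lambda Nr'$, so

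$$\|\mathbf g\|\le r\|\mathbf f\|\le\rho.\tag{10}$$

**Lemma 8.** *For each integer $k\ge1$ there is a family $\mathcal G_k$ of at most $M^{8k}$ predictable vectors, specified before $\mathbf x$ is drawn, with the following property. On $\mathcal E_\Lambda$, every $\mathbf g$ as above has some $\hat{\mathbf g}\in\mathcal G_k$ with*

$$\|\mathbf g-\hat{\mathbf g}\|\le20\ell^{5/2}\rho/\sqrt k.$$

*For $k\ge s$ one can take $\hat{\mathbf g}=\mathbf g$.*

*Proof.* There are at most $Ms^2(2M)^{2s}\le M^{8s}$ vectors $\mathbf g$, which settles the case $k\ge s$. Assume $k<s$.

*Step 1: A triangular kernel.* List $\mathcal A$ as $w_1,\dots,w_r$ so that $\operatorname{lead}(w_j+v_0)$ is nondecreasing. Abbreviate $\mathbf U_j:=a_{w_j}\mathbf U_{w_j}$.

Fix a balanced binary tree of intervals of $[r]$. Let $\mathbf J$ have the indicators $\mathbf 1_I$ of its nodes as columns. Let $\mathbf K$ be the lower triangular matrix with $\mathbf K+\mathbf K^T=\mathbf{JJ}^T$. Its entries lie in $[0,\ell]$.

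Let $n(I)\le\ell$ be the number of nodes containing $I$. Then $\mathbf K=\mathbf{JCJ}^T$, where the only nonzero entries of $\mathbf C$ are:

- $n(I)$ at (right child of $I$, left child of $I$), for each internal node $I$; and
- $n(I)/2$ at $(I,I)$, for each leaf $I$.

In particular, $\|\mathbf C\|\le2\ell$. For $\mathbf c,\mathbf c'\in\mathbb R^r$, define

$$\mathbf V(\mathbf c):=\sum_jc_j\mathbf U_j,\qquad\mathbf H(\mathbf c,\mathbf c'):=\sum_{j,j'}K_{jj'}c_jc'_{j'}\mathbf U_j\mathbf U_{j'}^T.$$

Let $\mathbf W(\mathbf c)$ be the block row with one block $\sum_{j\in I}c_j\mathbf U_j$ per node $I$. Its root block is $\mathbf V(\mathbf c)$, and

$$\mathbf H(\mathbf c,\mathbf c')=\mathbf W(\mathbf c)(\mathbf C\otimes\mathbf I)\mathbf W(\mathbf c')^T,\qquad\mathbf H(\mathbf c,\mathbf c)+\mathbf H(\mathbf c,\mathbf c)^T=\mathbf W(\mathbf c)\mathbf W(\mathbf c)^T.\tag{11}$$

*Step 2: The filter.* Draw $\hat{\mathbf c}=\mathbf 1+\mathbf e$ as in Lemma 5. Independently, draw $k$ independent uniform terms $v$ from $\mathcal B$, and let $\hat{\mathbf f}$ be $r'/k$ times the sum of the corresponding $b_v\mathbf y_v$. Set

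$$\sigma:=2dr/\sqrt k,\qquad\theta^2:=2\ell\sigma^2,\qquad\mathbf G:=\theta^{-2}\mathbf H(\hat{\mathbf c},\hat{\mathbf c}).$$

By (11),

$$(\mathbf I+\mathbf G)(\mathbf I+\mathbf G)^T=\mathbf I+\theta^{-2}\mathbf W(\hat{\mathbf c})\mathbf W(\hat{\mathbf c})^T+\mathbf{GG}^T.$$

Hence $\mathbf R:=(\mathbf I+\mathbf G)^{-1}$ exists. Put $\mathbf F:=\mathbf I-\mathbf R=\mathbf{RG}$. Multiplying the last identity by $\mathbf R$ on the left and $\mathbf R^T$ on the right shows that

$$\|\mathbf R\|\le1,\qquad\|\mathbf F\|\le1,\qquad\|\mathbf R\mathbf W(\hat{\mathbf c})\|\le\theta.\tag{12}$$

The approximation is

$$\hat{\mathbf g}:=\mathbf F^\ell\,\mathbf V(\hat{\mathbf c})\hat{\mathbf f}.$$

For $j\ge j'$, the matrix $\mathbf U_j\mathbf U_{j'}^T$ is lower triangular in the order on positions. Each of its rows depends only on signs at strictly smaller positions. The same is therefore true of $\mathbf G$. By forward substitution, $\mathbf R$ and $\mathbf F$ preserve predictability. Since $\mathbf V(\hat{\mathbf c})\hat{\mathbf f}$ is predictable, so is $\hat{\mathbf g}$.

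As a function of $\mathbf x$, the vector $\hat{\mathbf g}$ is specified by $v_0,r,r'$, the $k$ sampled triples $(j,w_j,a_{w_j})$, and the $k$ sampled pairs $(v,b_v)$. Let $\mathcal G_k$ comprise all vectors arising in this way. Its size is at most $Ms^2(2sM)^k(2M)^k\le M^{8k}$.

*Step 3: Decomposition of the error.* Fix $\mathbf x\in\mathcal E_\Lambda$. Write $\|\mathbf Z\|_*:=(\mathbb E\|\mathbf Z\|_F^2)^{1/2}$, with the expectation over the samples only. It suffices to bound $\|\mathbf g-\hat{\mathbf g}\|_*$, since some realization of the samples is then at least as good. We have

$$\mathbf g-\hat{\mathbf g}=-\mathbf V(\mathbf e)\mathbf f+(\mathbf I-\mathbf F^\ell)\mathbf V(\hat{\mathbf c})\mathbf f-\mathbf F^\ell\mathbf V(\hat{\mathbf c})(\hat{\mathbf f}-\mathbf f).\tag{13}$$

By Lemma 5 and (10), the first term contributes at most $2\rho/\sqrt k$.

For the second, use $\mathbf I-\mathbf F^\ell=\sum_{i<\ell}\mathbf F^i\mathbf R$ and (12). Since $2d\le5\ell$, its norm is at most $\ell\theta\|\mathbf f\|\le8\ell^{5/2}\rho/\sqrt k$.

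For the third, $\hat{\mathbf f}$ is an unbiased sample average independent of $\hat{\mathbf c}$. Its contribution is therefore at most

$$\sqrt{r'/k}\;\|\mathbf F^\ell\mathbf V(\hat{\mathbf c})\mathbf Y\|_*.\tag{14}$$

*Step 4: Suppression of the sampling noise.* Lemma 7 gives $\|\mathbf F^\ell\mathbf V(\mathbf 1)\mathbf Y\|_F\le B\sqrt r$. To treat $\mathbf V(\mathbf e)\mathbf Y$, define

$$\mathbf G_0:=\theta^{-2}\mathbf H(\mathbf e,\mathbf e),\qquad\mathbf Z_i:=\mathbf G_0^i\mathbf V(\mathbf e)\mathbf Y.$$

Then

$$\mathbf{FZ}_i=\mathbf R(\mathbf G-\mathbf G_0)\mathbf Z_i+\mathbf{RZ}_{i+1},\qquad\mathbf G-\mathbf G_0=\theta^{-2}\big[\mathbf H(\hat{\mathbf c},\mathbf 1)+\mathbf H(\mathbf 1,\mathbf e)\big].$$

The matrices $\mathbf R$ and $\mathbf F$ are commuting contractions. Iterating the first identity and using (11)–(12) gives

$$\|\mathbf F^\ell\mathbf Z_0\|_F\le\|\mathbf Z_\ell\|_F+\sum_{i<\ell}\Big(\frac{2\ell}{\theta}\|\mathbf W(\mathbf 1)^T\mathbf Z_i\|_F+\frac1{\theta^2}\|\mathbf H(\mathbf 1,\mathbf e)\mathbf Z_i\|_F\Big).\tag{15}$$

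The matrix $\mathbf Z_i$ has the form in Lemma 5, with degree $2i+1\le d$. Each coefficient is $\boldsymbol\Pi\mathbf Y$ times a scalar of magnitude at most $(\ell/\theta^2)^i$, where $\boldsymbol\Pi$ is an alternating product of $2i+1$ factors. Recall that $\ell\sigma^2/\theta^2=1/2$. The three kinds of terms in (15) are now bounded in turn.

First, $\|\boldsymbol\Pi\mathbf Y\|_F\le\sqrt{Nr'}$ and $2^\ell\ge4s$. Thus

$$\|\mathbf Z_\ell\|_*\le\sigma2^{-\ell}\sqrt{Nr'}\le\tfrac d2\sqrt{Nr'}\le B.$$

Second, for $i<\ell$, Lemma 7 gives $\|\mathbf W(\mathbf 1)^T\boldsymbol\Pi\mathbf Y\|_F^2\le B^2\sum_I|I|\le B^2\ell r$. Thus

$$\frac{2\ell}\theta\|\mathbf W(\mathbf 1)^T\mathbf Z_i\|_*\le\frac{2\ell}\theta\,\sigma2^{-i}B\sqrt{\ell r}=\sqrt2\,\ell\,2^{-i}B\sqrt r.$$

Third, $\mathbf H(\mathbf 1,\mathbf e)=\sum_je_j\mathbf V(\mathbf k_j)\mathbf U_j^T$, where the columns $\mathbf k_j$ of $\mathbf K$ have norm at most $\ell\sqrt r$. For $i<\ell$, the product $\mathbf U_j^T\boldsymbol\Pi$ has $2i+2\le d-1$ factors. Lemmas 7 and 5 therefore give

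$$\theta^{-2}\|\mathbf H(\mathbf 1,\mathbf e)\mathbf Z_i\|_*\le\theta^{-2}\sigma^2\,2^{-i}B\ell\sqrt r=2^{-i-1}B\sqrt r.$$

Adding these bounds,

$$\|\mathbf F^\ell\mathbf V(\hat{\mathbf c})\mathbf Y\|_*\le(2\sqrt2\,\ell+3)B\sqrt r\le5\ell B\sqrt r.$$

Hence (14) is at most $8\ell^2\rho/\sqrt k$. The three contributions to (13) total at most $20\ell^{5/2}\rho/\sqrt k$. ∎

### C. Chaining and Completion of the Proof

**Lemma 9.** *For constants $\Lambda\ge1$ and $\kappa\ge\log M$, and with $C_0:=3300$,*

$$\Pr\Big(\mathcal E_\Lambda\ \text{ and }\ \delta_s(\mathcal D)>C_0\ell^4\sqrt{\Lambda s\kappa/N}\Big)\le e^{-2\kappa}.$$

*Proof.* Let $n:=\lceil\log_2s\rceil$. On $\mathcal E_\Lambda$, approximate each $\mathbf g$ by $\mathbf g_i\in\mathcal G_{2^i}$ for $0\le i\le n$, with $\mathbf g_n=\mathbf g$. Put $\mathbf g_{-1}:=\mathbf 0$. By Lemma 8 and (10),

$$\|\mathbf g_i-\mathbf g_{i-1}\|\le b_i:=50\ell^{5/2}\rho\,2^{-i/2}.$$

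At level $i$ there are at most $M^{14\cdot2^i}$ choices of the two predictable vectors and of the sizes $(r,r')$ that determine $b_i$. Apply Lemma 4 to every such choice, with $u=18\cdot2^i\kappa$. Since $\kappa\ge\log2$, the total failure probability is at most

$$2\sum_{i\ge0}e^{-4\cdot2^i\kappa}\le e^{-2\kappa}.$$

The union bound covers all choices, so the approximations may be selected using $\mathbf x$. On $\mathcal E_\Lambda$, outside the failure event, summing over the $n+1\le\ell$ levels gives

$$|\mathbf x^T\mathbf g|\le300\ell^{7/2}\rho\sqrt\kappa$$

for all $\mathbf g$. This is (5) with $\Theta=300\ell^{7/2}\sqrt{\Lambda N\kappa}$, and Lemma 6 completes the proof. ∎

**Proof of Theorem 1.** Consider first the unwrapped model. Let $\kappa\ge\log M$ and $\Gamma:=9\ell$, and suppose that

$$C_0\ell^4\sqrt{\Gamma s\kappa/N}\le\delta/2.\tag{16}$$

Define $\mathcal D_0:=\mathcal D$ and $\mathcal D_{j+1}:=\mathcal D_j^+$. By (8), $\log|\mathcal D_j|\le\Gamma^j\kappa$.

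Apply Lemma 9 to each $\mathcal D_j$, with $\Gamma^j\kappa$ in place of $\kappa$ and with $\Lambda=\Gamma^{j+1}$. Outside an event of probability at most $\sum_je^{-2\Gamma^j\kappa}\le e^{-\kappa}$, the following holds for all $j\ge0$:

$$1+\delta_s(\mathcal D_{j+1})\le\Gamma^{j+1}\quad\Longrightarrow\quad\delta_s(\mathcal D_j)\le\tfrac\delta2\,\Gamma^j.\tag{17}$$

The premise is automatic once $\Gamma^{j+1}\ge s$. For $j\ge1$, the conclusion implies $1+\delta_s(\mathcal D_j)\le\Gamma^j$, which is the next premise. Downward induction thus gives $\delta_s(\mathcal D)\le\delta$ with probability at least $1-e^{-\kappa}$.

Return to the cyclic model, and split the rows into two arcs of lengths $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. By (as2), each arc involves at most $\lceil N/2\rceil+L-1\le N$ consecutive time indices. These are distinct modulo $N$, so each of the two submatrices has the law of an unwrapped model.

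Set

$$\kappa_0:=\frac{\delta^2N}{Cs\log^9(2s)}\ge\log M.$$

Since $\ell=\mathcal O(\log 2s)$, a sufficiently large universal $C$ ensures (16) for both arc lengths with $\kappa=2\kappa_0$. Both normalized submatrices then have RIP constant at most $\delta$, except with probability $2e^{-2\kappa_0}\le e^{-\kappa_0}$. The Gram matrix of $\tilde{\mathbf X}$ is a convex combination of their Gram matrices, so $\delta_s\le\delta$. ∎
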